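# Typical evolutionary dynamics with extensive-form games

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence-form strategy is realized by a whole polytope of normal-form strategies, and the replicator dynamics depends on which of them describes the population. The sequence-form replicator dynamics of Gatti, Panozzo and Restelli corresponds to one point of this polytope, Kuhn's product strategy. We determine what happens at almost all the other points. When an agent has many parallel information sets, each followed by a small subtree, all but an exponentially small fraction of the polytope lies close to one explicit, strongly correlated strategy, which we call *layered*. As a consequence, in games with $n$ types a typical population follows the replicator dynamics of a bimatrix game with linearly many actions, up to times of order $\log n$, in both discrete and continuous time. Over the same period the sequence-form dynamics barely moves. Finally, we exhibit an equilibrium that is stable in sequence form and unstable at almost all of its normal-form representatives, and an initial profile from which the sequence-form dynamics and almost all realization equivalent populations converge to opposite equilibria.

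## Introduction

Evolutionary game theory describes an agent as a population of individuals, each committed to a pure strategy. In an extensive-form game a pure strategy is a complete plan, so the state of a population has exponentially many coordinates. Play reveals much less, namely the sequence-form strategy (von Stengel 1996). For static solution concepts the missing information is irrelevant (Kuhn 1953). For evolution it matters, because selection acts on whole plans: an action spreads if its carriers do well at other information sets.

Gatti, Panozzo and Restelli (2013) introduced a replicator dynamics that works directly on the sequence form. Their equivalence theorems (Theorems 10 and 12 of the arXiv version) are stated for every realization equivalent normal-form profile. The proofs, however, use a product formula (their Lemma 14) that singles out Kuhn's strategy, in which choices at different information sets are independent. Such strategies form the *Wright manifold*, which is invariant in continuous time (Cressman 2003). Later efficient dynamics (Lanctot 2014; Gatti and Restelli 2016) and the kernelized multiplicative weights of Farina et al. (2022) also carry no correlation between information sets. It is known from small games that populations off the Wright manifold can behave differently (Gaunersdorfer, Hofbauer and Sigmund 1991; Chamberland and Cressman 2000). These examples leave open which behavior is the rule in a large game.

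We ask the following question: *given a sequence-form strategy, what does a uniformly random population realizing it look like, and how does it evolve?* The uniform law is the natural first choice. It is Lebesgue measure, by which sets of initial conditions are usually compared, conditioned on the observed play.

Our starting point is the theory of random contingency tables. Barvinok (2010) showed that a uniformly random two-way table with given margins can be far from the independence table; see also Dittmer, Lyu and Pak (2020) and Lyu and Mukherjee (2024). Barvinok and Hartigan (2010) represent the uniform law on a polytope through independent exponential variables whose means form its analytic center, and we use this representation. They apply it to multi-way tables in a Gaussian regime, where no entry is large. Here the number of indices is unbounded, the constraints form a tree, and one entry out of exponentially many can carry a constant fraction of the mass.

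We are not aware of earlier work on our question. Our contributions are the following.

- We associate with every sequence-form strategy a *layered* normal-form strategy, computable with quadratically many arithmetic operations.
- We show that, in every game and after every sequence, a uniformly random realization equivalent strategy agrees with the analytic center at all but logarithmically many of the next information sets. The center agrees with the layered strategy at all but a number of them that depends only on the size and depth of their subtrees.
- We derive a replicator dynamics of polynomial size that tracks almost every population in games with many types.
- We show that typical populations can reverse both the stability and the equilibrium selection predicted by the sequence form.

## Game theoretical preliminaries

**Sequences and plans.** We consider two-agent games with perfect recall, possibly with chance moves, in which every information set $h$ has a set $\rho(h)$ of at least two actions. We omit the agent's index when possible. Let $Q$ be her set of sequences, including the empty one $q_\emptyset$, and let $M=|Q|$. Let $H(q)$ be the set of her information sets to which $q$ leads. For $h\in H(q)$, the subtrees and their sets of *continuation plans* are defined recursively by

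$$Q_q=\{q\}\cup\bigcup_{h\in H(q)}Q_h,\qquad Q_h=\bigcup_{a\in\rho(h)}Q_{q|a},\qquad P_q=\prod_{h\in H(q)}P_h,\qquad P_h=\bigsqcup_{a\in\rho(h)}P_{q|a}.$$

The plans of the reduced normal form are $P=P_{q_\emptyset}$. We identify a plan $p$ with the set of its sequences, so $|P|\le 2^M$, and denote its indicator vector by $\mathbf x_p$. If $q\in p$ and $h\in H(q)$, then $p_h\in P_h$ is the continuation of $p$ at $h$. The *depth* of $h$ is the largest number of moves of the agent along a path starting at $h$.

**Strategies.** A *flow* at $q$ (or at $h$) is a nonnegative vector $\mathbf r$ on $Q_q$ (or $Q_h$) with $r(q')=\sum_{a\in\rho(h')}r(q'|a)$ for all its indices $q'$ and all $h'\in H(q')$. Its *mass* is $r(q)$ (or $\sum_{a\in\rho(h)}r(q|a)$). A sequence-form strategy $\mathbf x$ is a flow of mass one at $q_\emptyset$. It is *completely mixed* if all its entries are positive.

The realization of a normal-form strategy $\pi$ is $R\pi=\sum_p\pi(p)\mathbf x_p$. The strategies realization equivalent to $\mathbf x$ form the polytope

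$$\Pi(\mathbf x)=\{\pi\ge0:R\pi=\mathbf x\}.$$

It contains *Kuhn's strategy* $\pi^B(\mathbf x)$, which chooses action $a$ after $q$ with probability $x(q|a)/x(q)$, independently across information sets. We write $\pi_{|q}$ for the law on $P_q$ of $(p_h)_{h\in H(q)}$ given $q\in p$, and $\langle f,\pi\rangle=\sum_pf(p)\pi(p)$.

**Distance.** For distributions $\nu,\nu'$ on $P_q$, let $W(\nu,\nu')$ be the minimum, over all couplings, of the expected number of $h\in H(q)$ with $p_h\ne p'_h$. This is the Wasserstein distance for the Hamming metric. It is at most $|H(q)|$.

**Replicator dynamics.** Let $v_i(p)=u_i(p,\pi_{-i})$ be the expected utility of plan $p$ of agent $i$. The normal-form replicator dynamics says that, for every function $\varphi$ on plans,

$$\frac{d}{dt}\langle\varphi,\pi_i\rangle=\operatorname{Cov}_{\pi_i}(\varphi,v_i)\tag{1}$$

in continuous time. In discrete time, with positive utilities, it says

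$$\langle\varphi,\pi_i(t+1)-\pi_i(t)\rangle=\frac{\operatorname{Cov}_{\pi_i(t)}(\varphi,v_i)}{\langle v_i,\pi_i(t)\rangle}.\tag{2}$$

The vector $\mathbf g_q(\mathbf x)$ of Gatti, Panozzo and Restelli is the mean of $\mathbf x_p$ under $\pi^B(\mathbf x)$ given $q\in p$. Hence their *sequence-form replicator dynamics* is obtained by taking $\varphi(p)=x_p(q)$ in (1) or (2) and replacing $\pi_i$ by $\pi^B(\mathbf x_i)$ on the right side.

**Example 1.** In the *binary tree with $n$ types*, the agent has $n$ information sets, all in $H(q_\emptyset)$, each with actions $\pm1$. Thus $P=\{\pm1\}^n$ and $M=2n+1$. A sequence-form strategy specifies the $n$ means $m_h$ of the actions, and $\Pi(\mathbf x)$ consists of all joint laws with these means. We write $S(p)=\frac1n\sum_hp_h$.

## Layered strategies for sequence-form representation

A *face* of $P_q$ or $P_h$ is a nonempty set consisting of all the plans whose sequences lie in a given set. Let $\mu_F$ be the uniform distribution on a face $F$. Algorithm 1 repeatedly removes from a flow as much as possible of the uniform distribution on the plans that are still available. This is the progressive filling rule of max-min fair allocation (Bertsekas and Gallager 1992), with plans as users and sequences as links.

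> **Algorithm 1:** layers$(\mathbf r)$
>
> 1. $j\leftarrow0$
> 2. **while** $\mathbf r\ne\mathbf 0$ **do**
> 3. $\quad j\leftarrow j+1$ and $F_j\leftarrow\{p: r(q)>0\text{ for all }q\in p\}$
> 4. $\quad \mathbf b_j\leftarrow R\mu_{F_j}$ and $\alpha_j\leftarrow\min\{r(q)/b_j(q):b_j(q)>0\}$
> 5. $\quad \mathbf r\leftarrow\mathbf r-\alpha_j\mathbf b_j$
> 6. **return** $(\alpha_j,F_j,\mathbf b_j)_j$

The residual is always a flow, and each iteration sets one more entry to zero. So there are at most as many iterations as sequences. Each *layer* $\mathbf b_j$ takes $O(M)$ arithmetic operations: count the plans of $F_j$ bottom-up, and choose every action in proportion to its count.

The *path* of $\mathbf r$ is the function $\mu_{\mathbf r}(\tau)$, $\tau\ge0$, which equals $\mu_{F_1},\mu_{F_2},\dots$ on consecutive intervals of lengths $\alpha_1,\alpha_2,\dots$ and is zero afterwards. We put

$$\pi^L(\mathbf r)=\int_0^\infty\mu_{\mathbf r}(\tau)\,d\tau=\sum_j\alpha_j\mu_{F_j}.$$

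For a sequence-form strategy $\mathbf x$, we call $\pi^L(\mathbf x)\in\Pi(\mathbf x)$ its *layered strategy*.

**Lemma 2.** *If $\mathbf r=\sum_j\alpha_jR\mu_{F_j}$ with $\alpha_j>0$ and faces $F_1\supsetneq F_2\supsetneq\cdots$, then Algorithm 1 returns these weights and faces. Consequently:*

- *the path of a flow at $q$ with $H(q)\neq\emptyset$ is the product of the paths of its restrictions to the sets $Q_h$, $h\in H(q)$;*
- *for a flow $\mathbf r$ at $h$, the restriction of $\pi^L(\mathbf r)$ to $P_{q|a}$ is $\pi^L$ of the restriction of $\mathbf r$ to $Q_{q|a}$;*
- *if $x(q)>0$, then $\pi^L(\mathbf x)_{|q}$ is $\pi^L$ of the restriction of $\mathbf x/x(q)$ to $Q_q$.*

*Proof.* A face consists of all the plans contained in the set of sequences that it uses. The support of $\mathbf r$ is the set of sequences used by $F_1$, so the first iteration selects $F_1$. The ratio $r(q)/b_1(q)$ is at least $\alpha_1$, with equality at any sequence of $F_1$ that the later faces do not use. Such a sequence exists, and the first claim follows by induction.

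Each of the three operations in the list maps nested faces to nested faces or empty sets, and uniform measures to uniform measures. After discarding empty sets and merging equal faces, the first claim applies. □

**Example 3.** In Example 1, let $0\le m_h<1$. The layered strategy draws *one* uniform $\tau\in[0,1]$ for all the types. Type $h$ plays $+1$ if $\tau\ge1-m_h$ and tosses a fair coin otherwise.

If all $m_h=m$, a fraction $m$ of the population always plays $+1$, and the rest is uniform on $P$. The function $\frac n2|S-m|$ is 1-Lipschitz for the Hamming metric. Its mean is at least $m(1-m)n$ under $\pi^L$ and at most $\sqrt n/2$ under $\pi^B$. Therefore

$$W(\pi^L,\pi^B)\ge m(1-m)n-\sqrt n/2.$$

We also need the following continuity property, proved in the Appendix.

**Lemma 4.** *Given an information set $h$ with $|Q_h|\le K$ and depth at most $d$, and two flows $\mathbf r,\tilde{\mathbf r}$ at $h$,*

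$$\int_0^\infty\|\mu_{\mathbf r}(\tau)-\mu_{\tilde{\mathbf r}}(\tau)\|_1\,d\tau\le(9K)^d\,\|\mathbf r-\tilde{\mathbf r}\|_1 .$$

## Typical realization equivalent strategies

Let $\mathbf x$ be completely mixed. The *analytic center* $\pi^C$ is the maximizer of $\sum_p\log\pi(p)$ on $\Pi(\mathbf x)$. It is positive because $\pi^B(\mathbf x)$ is. Our main result is the following.

**Theorem 5.** *Given*

- *a completely mixed sequence-form strategy $\mathbf x$ in any game with perfect recall,*
- *a normal-form strategy $\pi$ drawn uniformly from $\Pi(\mathbf x)$,*

*with probability at least $1-e^{-M}$ the following holds for all sequences $q$ at once:*

$$W(\pi_{|q},\pi^C_{|q})\le14\log_2M.\tag{3}$$

*On the same event, if every $h\in H(q)$ has $|Q_h|\le K$ and depth at most $d$, then*

$$W\big(\pi_{|q},\pi^L(\mathbf x)_{|q}\big)\le14\log_2M+(9K)^{d+2}.\tag{4}$$

The bounds are uniform in $\mathbf x$. In Example 3 with $0<m<1$, almost all of $\Pi(\mathbf x)$ is therefore within $O(\log n)$ of the layered strategy, and at distance of order $n$ from Kuhn's strategy.

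We prove the theorem through four lemmas. The first describes the center.

**Lemma 6.** *There are costs $c(q)\ge0$, with $c(q_\emptyset)>0$ and with an action of zero cost at every information set, such that $\pi^C(p)=1/c(p)$, where $c(p)=\sum_{q\in p}c(q)$.*

*Proof.* The Lagrange conditions give $1/\pi^C(p)=\sum_{q\in p}\lambda_q$ for some real numbers $\lambda_q$. Define recursively $V(q)=\lambda_q+\sum_{h\in H(q)}V(h)$ and $V(h)=\min_{a\in\rho(h)}V(q|a)$. Put $c(q_\emptyset)=V(q_\emptyset)$ and $c(q|a)=V(q|a)-V(h)$. The sum of the costs in $p$ telescopes to $\sum_{q\in p}\lambda_q$. Finally, $V(q_\emptyset)=\min_p1/\pi^C(p)>0$. □

For a continuation plan $p_h$ we likewise write $c(p_h)$ for the sum of its costs. The minimum of $c$ on $P_h$ is zero.

The next lemma uses an inequality of Fradelizi (1997): a log-concave probability density $\psi$ on $\mathbb R^D$ with mean $\bar z$ satisfies $\sup\psi\le e^D\psi(\bar z)$.

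**Lemma 7.** *If $|f(p)|\,\pi^C(p)\le\frac12$ for all $p$, then*

$$\mathbb E\,e^{\langle f,\pi-\pi^C\rangle}\le(3e/2)^M\exp\Big(\sum_pf(p)^2\pi^C(p)^2\Big).$$

*Proof.* Identify the image of $R$ with $\mathbb R^D$, where $D\le M$. For a positive vector $m$ on $P$, let $Y_m$ have independent exponential coordinates with means $m(p)$. The density of $RY_m$ is

$$\psi_m(\mathbf z)=J_R\int_{\Pi(\mathbf z)}\prod_p\frac{e^{-y(p)/m(p)}}{m(p)}\,dy,$$

where $J_R$ depends only on $R$. This density is log-concave by Prékopa's theorem. It is continuous at $\mathbf x=R\pi^C$, which is interior to its support.

For $m=\pi^C$ the integrand is constant on $\Pi(\mathbf x)$, because $\sum_pc(p)y(p)=\sum_qc(q)x(q)$ there. This is the observation of Barvinok and Hartigan. Taking now $m=\pi^C/(1-f\pi^C)$, we get

$$\frac{\psi_m(\mathbf x)}{\psi_{\pi^C}(\mathbf x)}=\mathbb E\,e^{\langle f,\pi\rangle}\prod_p\big(1-f(p)\pi^C(p)\big).\tag{5}$$

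An exponential variable of mean $a$ is the sum of an exponential variable of any mean $a'\le a$ and an independent variable. This follows from the identity of Laplace transforms

$$\frac1{1+as}=\frac1{1+a's}\Big(\frac{a'}a+\frac{1-a'/a}{1+as}\Big).$$

Since $m\ge\frac23\pi^C$, the density $\psi_m$ is thus the convolution of $\psi_{2\pi^C/3}$ with a probability measure. The mean of $\psi_{\pi^C}$ is $\mathbf x$, so

$$\psi_m(\mathbf x)\le\sup\psi_{2\pi^C/3}=(3/2)^D\sup\psi_{\pi^C}\le(3e/2)^D\,\psi_{\pi^C}(\mathbf x).$$

We insert this in (5) and use $-z-\log(1-z)\le z^2$ for $|z|\le\frac12$. □

A direct application of Lemma 7 is too weak when single plans are heavy. The next proof puts the problematic plans into one cell, whose mass is determined by the masses of the others.

**Lemma 8.** *With probability at least $1-e^{-M}$, inequality (3) holds for all $q$.*

*Proof.* Let $k=\lceil13\log_2M\rceil$. Fix $q$ and put $n=|H(q)|$. If $n\le k$ the claim is trivial. Assume $n>k$, and note that $M>2n$ and $k\ge6$.

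For $h\in H(q)$, let $p_h^0\in P_h$ have cost zero. Let $p_h^1$ be a cheapest one among the other elements of $P_h$, and put $\gamma_h=c(p_h^1)$. Let $J\subset H(q)$ consist of $k$ information sets with the smallest $\gamma_h$, and put $\gamma=\max_{h\in J}\gamma_h$.

A *cell* is the set of all plans $p\ni q$ with prescribed continuations $p_h$ for $h\in H(q)\setminus J$. The *ground cell* prescribes $p_h^0$ for all these $h$.

Let $\Gamma$ be any other cell. It has a cheapest plan $p$ with $p_h=p_h^0$ for all $h\in J$. Some continuation of $p$ outside $J$ differs from $p_h^0$, so $c(p)\ge\gamma$. Replacing $p_h^0$ by $p_h^1$ on the subsets of $J$ gives $2^k$ plans of $\Gamma$, each of cost at most $c(p)+k\gamma\le(k+1)c(p)$. Hence

$$\max_{p'\in\Gamma}\pi^C(p')\le(k+1)2^{-k}\pi^C(\Gamma)\le2^{-k/2}\pi^C(\Gamma),$$

and therefore

$$\sigma:=\Big(\sum_{p'\in\Gamma}\pi^C(p')^2\Big)^{1/2}\le2^{-k/4}\pi^C(\Gamma).$$

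Lemma 7 with $f=\pm\mathbf 1_\Gamma/(2\sigma)$ and Markov's inequality give

$$\Pr\big(|\pi(\Gamma)-\pi^C(\Gamma)|>12M\sigma\big)\le2(3e/2)^Me^{1/4-6M}\le e^{1-4.5M}.$$

There are at most $M2^M\le4^M$ pairs $(q,\Gamma)$. So, with probability at least $1-e^{-M}$, every non-ground cell of every $q$ satisfies

$$|\pi(\Gamma)-\pi^C(\Gamma)|\le12M2^{-k/4}\,\pi^C(\Gamma).$$

Both $\pi$ and $\pi^C$ give total mass $x(q)$ to the cells of $q$. The discrepancy on the ground cell is thus at most the sum of the other discrepancies. It follows that $\pi_{|q}$ and $\pi^C_{|q}$ can be coupled to agree outside $J$, except with probability $12M2^{-k/4}\le12M^{-9/4}$. Hence

$$W(\pi_{|q},\pi^C_{|q})\le k+12nM^{-9/4}\le k+1\le14\log_2M.\qquad\square$$

It remains to identify the center. We write it as a one-parameter mixture of product distributions. Along this mixture, all the information sets together have only one unit of expected cost with which to depart from uniform distributions on faces.

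**Lemma 9.** *If every $h\in H(q)$ has $|Q_h|\le K$ and depth at most $d$, then $W(\pi^C_{|q},\pi^L(\mathbf x)_{|q})\le(9K)^{d+2}$.*

*Proof.* Give the pairs $(s,p)$, with $s>0$ and $p\ni q$, the probability density $e^{-sc(p)}/x(q)$. By Lemma 6, the marginal law of $p$ is $\pi^C$ conditioned on $q\in p$. Given $s$, the continuations $p_h$, $h\in H(q)$, are independent with laws

$$\beta_h^s(p_h)=e^{-sc(p_h)}/Z_h(s),$$

where $Z_h(s)$ is the normalizing constant. Given $p$, the variable $sc(p)$ is exponential with mean one.

Let $s(\tau)$, $0<\tau<1$, be the increasing quantile function of $s$. Put $e_h(s)=\langle sc,\beta_h^s\rangle$ and $\bar e_h=\int_0^1e_h(s(\tau))\,d\tau$. Since $\sum_hc(p_h)\le c(p)$, we have

$$\sum_{h\in H(q)}\bar e_h\le1.\tag{6}$$

Define

$$G_h(s)=\{p_h\in P_h: s\,c(q')\le1/K\text{ for all }q'\in p_h\}.$$

These sets are nonempty faces, and they decrease as $s$ grows. Write $z=sc(p_h)$. If $p_h\in G_h(s)$, then $z\le1$, so $1-e^{-z}\le2ze^{-z}\le Kze^{-z}$. Otherwise $z>1/K$, so $e^{-z}\le Kze^{-z}$. Summing over $P_h$ gives

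$$\sum_{p_h}\big|e^{-sc(p_h)}-\mathbf 1_{G_h(s)}(p_h)\big|\le KZ_h(s)e_h(s),$$

and after normalization

$$\|\beta_h^s-\mu_{G_h(s)}\|_1\le2Ke_h(s).\tag{7}$$

The realization of $\int_0^1\beta_h^{s(\tau)}d\tau$ is the restriction $\mathbf r_h$ of $\mathbf x/x(q)$ to $Q_h$. Let $\tilde{\mathbf r}_h$ be the realization of $\int_0^1\mu_{G_h(s(\tau))}d\tau$. By (7), $\|\mathbf r_h-\tilde{\mathbf r}_h\|_1\le2K^2\bar e_h$. By Lemma 2, the path of $\tilde{\mathbf r}_h$ is $\mu_{G_h(s(\tau))}$ for almost every $\tau\in(0,1)$. Lemma 4 and (7) now give

$$\int_0^1\|\beta_h^{s(\tau)}-\mu_{\mathbf r_h}(\tau)\|_1\,d\tau\le\big(2K+2K^2(9K)^d\big)\bar e_h\le(9K)^{d+2}\,\bar e_h .$$

Finally, $\pi^C_{|q}=\int_0^1\bigotimes_h\beta_h^{s(\tau)}d\tau$, while $\pi^L(\mathbf x)_{|q}=\int_0^1\bigotimes_h\mu_{\mathbf r_h}(\tau)\,d\tau$ by Lemma 2. Couple the two laws by using the same $\tau$ and coupling each pair of factors optimally. The claim follows from (6). □

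Lemmas 8 and 9 and the triangle inequality prove Theorem 5.

## Discrete-time and continuous-time replicator dynamics of a typical population

We call the information sets in $H(q_\emptyset)$ the *types* of an agent. Let agent $i$ have $n_i\ge1$ types and $M_i$ sequences, and put $n=\min(n_1,n_2)$.

**Definition 10.** A game is *$\kappa$-diffuse* if the expected utilities lie in $[-1,1]$ and changing the continuation plan of one type of agent $i$ changes each of $u_1,u_2$ by at most $\kappa/n_i$.

For instance, let chance draw a possibly correlated pair of types with uniform marginals and tell each agent her own. With payoffs in $[-1,1]$, such a game is 2-diffuse.

Given a profile $(\mathbf x_1,\mathbf x_2)$, let $(\alpha_{i,j},F_{i,j},\mathbf b_{i,j})_j$ be the output of Algorithm 1 for agent $i$. The *layer game* is the bimatrix game whose actions are the layers, with utilities $u_i(\mathbf b_{1,j},\mathbf b_{2,l})$. Agent $i$ has at most $M_i$ actions in it.

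The *layered replicator dynamics* is the ordinary replicator dynamics $\omega(t)$ of the layer game, started at $\omega_{i,j}(0)=\alpha_{i,j}$. It defines

$$\tilde\pi_i(t)=\sum_j\omega_{i,j}(t)\,\mu_{F_{i,j}},\qquad\tilde{\mathbf x}_i(t)=\sum_j\omega_{i,j}(t)\,\mathbf b_{i,j}.$$

We compare sequence-form strategies of agent $i$ by their average discrepancy per type,

$$\delta(\mathbf x,\mathbf x')=\frac1{n_i}\sum_{h\in H(q_\emptyset)}\max_{q\in Q_h}|x(q)-x'(q)| .$$

**Theorem 11.** *Given*

- *a $\kappa$-diffuse game in which every type $h$ has $|Q_h|\le K$ and depth at most $d$,*
- *a completely mixed profile $(\mathbf x_1,\mathbf x_2)$,*
- *strategies $\pi_i(0)$ drawn uniformly from $\Pi(\mathbf x_i)$, and their evolution $\pi_i(t)$ under the normal-form replicator dynamics,*

*with probability at least $1-2e^{-n}$ it holds, for both agents and all $t\ge0$, that*

$$\delta\big(R\pi_i(t),\tilde{\mathbf x}_i(t)\big)\le\frac{W(\pi_i(t),\tilde\pi_i(t))}{n_i}\le\frac{14\log_2\max(M_1,M_2)+(9K)^{d+2}+1}{n}\;e^{Ct}.$$

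*In continuous time $C=2+3\kappa$. In discrete time, with utilities in $[\underline u,1]$ and $\underline u>0$, $C=(2+5\kappa)/\underline u^2$.*

*Proof.* The first inequality holds because, under any coupling of $\pi$ and $\pi'$, their realizations differ at $q\in Q_h$ by at most $\Pr(p_h\ne p'_h)$.

Let $w=\max_iW(\pi_i,\tilde\pi_i)/n_i$. Lipschitz constants below refer to the Hamming metric divided by $n_i$. By Kantorovich duality, $W(\pi_i,\tilde\pi_i)/n_i$ is the maximum of $\langle\varphi,\pi_i-\tilde\pi_i\rangle$ over 1-Lipschitz functions $\varphi$ with values in $[0,1]$. Fix such a $\varphi$, and put $\tilde v_i=u_i(\cdot,\tilde\pi_{-i})$.

The covariance that drives $\langle\varphi,\pi_i\rangle$ is $G=\operatorname{Cov}_{\pi_i}(\varphi,v_i)$. The one that drives $\langle\varphi,\tilde\pi_i\rangle$ is the covariance between the layer means of $\varphi$ and $\tilde v_i$. By the law of total covariance it equals

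$$\tilde G=\operatorname{Cov}_{\tilde\pi_i}(\varphi,\tilde v_i)-\sum_j\omega_{i,j}\operatorname{Cov}_{\mu_{F_{i,j}}}(\varphi,\tilde v_i).$$

Under any distribution $\beta$ that is a product over the types, the Efron–Stein inequality bounds the variance of an $L$-Lipschitz function by $L^2/(4n_i)$. Since $\tilde v_i$ is $\kappa$-Lipschitz,

$$|\operatorname{Cov}_\beta(\varphi,\tilde v_i)|\le\frac{\kappa}{4n}.\tag{8}$$

This applies to every $\mu_{F_{i,j}}$.

The functions $\varphi v_i$, $\varphi$ and $v_i$ have Lipschitz constants $1+\kappa$, $1$ and $\kappa$. Thus replacing $\pi_i$ by $\tilde\pi_i$ in $G$ changes it by at most $(2+2\kappa)w$. Moreover $\|v_i-\tilde v_i\|_\infty\le\kappa w$. Altogether,

$$|G-\tilde G|\le(2+3\kappa)w+\frac\kappa{4n}\le(2+3\kappa)\Big(w+\frac1n\Big).$$

In continuous time we integrate, maximize over $\varphi$ and $i$, and apply Grönwall's inequality. This gives

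$$w(t)+\tfrac1n\le\big(w(0)+\tfrac1n\big)e^{Ct}.\tag{9}$$

In discrete time the two denominators in (2) are at least $\underline u$ and differ by at most $2\kappa w$, while $|\tilde G|\le1$. The two increments therefore differ by at most $|G-\tilde G|/\underline u+2\kappa w/\underline u^2\le C(w+1/n)$. This again gives (9).

Since $\tilde\pi_i(0)=\pi^L(\mathbf x_i)$ and $M_i\ge n$, Theorem 5 with $q=q_\emptyset$ bounds $w(0)$ with the stated probability. □

For $n_1=n_2=n$ and fixed $K,d,C$, the error is $O(e^{Ct}\log n/n)$. It tends to zero up to times of order $\log n$. The exceptional set of initial populations does not depend on the payoffs.

The layered dynamics can move at a speed that does not vanish as $n$ grows, as in the next section. The sequence-form dynamics cannot.

**Proposition 12.** *In a $\kappa$-diffuse game, the sequence-form replicator dynamics satisfies $\delta(\mathbf x_i(t),\mathbf x_i(0))\le\kappa t/(4n)$ in continuous time. In discrete time the bound is $\kappa t/(4n\underline u)$.*

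*Proof.* The distance $\delta$ is the largest change in the mean of a function $\varphi(p)=\frac1{n_i}\sum_h\pm x_p(q_h)$, over all choices of signs and of $q_h\in Q_h$. These functions are 1-Lipschitz. Kuhn's strategy is a product over the types, so the estimate (8) applies at every time. □

## Analyzing stability and equilibrium selection

The difference between the two dynamics goes beyond their speed. In this section time is continuous and both agents have the tree of Example 1. We call $(\pi_1,\pi_2)\in\Pi(\mathbf x_1)\times\Pi(\mathbf x_2)$ *typical* if both strategies satisfy (4) at $q_\emptyset$ with $K=2$ and $d=1$, so that

$$W(\pi_i,\pi^L(\mathbf x_i))=O(\log n).\tag{10}$$

Typical pairs make up a fraction at least $1-2e^{-n}$ of the volume. All $o(1)$ terms below are uniform over them.

For the first result let $n$ be even. Chance draws $h\in\{1,\dots,n\}$ uniformly and announces it. The agents then choose $a_1,a_2\in\{\pm1\}$ simultaneously and receive

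$$A_h\big(a_1-\tfrac12\big)\big(a_2-\tfrac12\big)\qquad\text{and}\qquad B_h\big(a_1-\tfrac12\big)\big(a_2-\tfrac12\big).$$

Here $(A_h,B_h)=(2,-1)$ for odd $h$ and $(-1,2)$ for even $h$. Each subgame is a rescaled zero-sum game. Let $(\mathbf x_1,\mathbf x_2)$ be the equilibrium in which every action has mean $\frac12$.

**Theorem 13.** *This equilibrium is Lyapunov stable under the sequence-form replicator dynamics, and its Jacobian on the strategy space has purely imaginary eigenvalues. Every realization equivalent normal-form profile is a rest point of (1). At every typical one, the Jacobian has a real eigenvalue $\frac18+o(1)$ as $n\to\infty$.*

*Proof.* Let $\xi,\zeta\in\mathbb R^n$ be the vectors of mean actions of the two agents. Let $\Sigma_i$ be the covariance matrix of $p\in\{\pm1\}^n$ under $\pi_i$, and put $A=\operatorname{diag}(A_h)$, $B=\operatorname{diag}(B_h)$. Equation (1) gives

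$$\dot\xi=\tfrac1n\Sigma_1A\big(\zeta-\tfrac12\mathbf 1\big),\qquad\dot\zeta=\tfrac1n\Sigma_2B\big(\xi-\tfrac12\mathbf 1\big).\tag{11}$$

The sequence-form dynamics is (11) with $\Sigma_1=\operatorname{diag}(1-\xi_h^2)$ and $\Sigma_2=\operatorname{diag}(1-\zeta_h^2)$. Its eigenvalues at the equilibrium have square $-2(3/4)^2/n^2$. Let $V$ be a function with $V'(m)=(m-\frac12)/(1-m^2)$. For each $h$, the quantity $V(\xi_h)/|A_h|+V(\zeta_h)/|B_h|$ is conserved and has a strict minimum at $(\frac12,\frac12)$. This proves Lyapunov stability.

At a realization equivalent normal-form profile all plans earn zero, so the profile is a rest point. The linearization of (11) there is a quotient of the full linearization, because the map from tangent vectors to variations of $(\xi,\zeta)$ is onto. It thus suffices to show that $T=(\Sigma_1/n)A(\Sigma_2/n)B$ has a real eigenvalue $\frac1{64}+o(1)$.

By Example 3, the covariance matrix of the layered strategy is $\Sigma^L=\frac14\mathbf 1\mathbf 1^\top+\frac12I$. Under a coupling that attains (10), the sum of the absolute entries of $\Sigma_i-\Sigma^L$ is seen to be at most $4nW(\pi_i,\pi^L(\mathbf x_i))=O(n\log n)$. Each entry is at most 2 in absolute value, so the Frobenius norm is $o(n)$.

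Put $\mathbf e=\mathbf 1/\sqrt n$. In operator norm, $\Sigma_i/n=\frac14\mathbf e\mathbf e^\top+o(1)$. Since $\mathbf e^\top A\mathbf e=\mathbf e^\top B\mathbf e=\frac12$, we obtain

$$T=T_0+o(1),\qquad T_0=\tfrac1{32}\,\mathbf e\mathbf e^\top B,\qquad T_0^2=\tfrac1{64}T_0 .$$

The rank-one matrix $T_0$ has the simple eigenvalue $\frac1{64}$. Its resolvent $z^{-1}I+T_0/\big(z(z-\frac1{64})\big)$ is bounded uniformly in $n$ on any fixed small circle around that value. For large $n$, therefore, $T$ has exactly one eigenvalue inside the circle. It is real because $T$ is real. □

The layer game explains this instability. Each agent has two layers, "toss coins" and "always $+1$". Both agents earn $\frac18$ when their layers match and $-\frac18$ otherwise. So a typical population is playing a coordination game, although every subgame is strictly competitive.

The second result concerns the limit $t\to\infty$. Let the two types be independent, uniform and private, and let both agents receive the product of their actions. Then $u_1=u_2=S(p_1)S(p_2)$. The profiles "always $+1$" and "always $-1$" are strict equilibria.

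**Theorem 14.** *Given*

- *constants $0<m_1<m_2<1$ and $0<\eta<1$ with $(1-m_2^2)^\eta>1-m_1^2$,*
- *the profile in which all types of agent 1 have mean $m_1$, while $\lfloor\eta n\rfloor$ types of agent 2 have mean $-m_2$ and her other types have mean $0$,*

*the following holds for all large $n$. The sequence-form replicator dynamics converges to "always $+1$". The normal-form replicator dynamics converges to "always $-1$" from every typical realization equivalent profile with full support.*

*Proof.* Take any realization equivalent initial profile with full support, and put $\Lambda_i(\theta)=\log\langle e^{\theta S},\pi_i(0)\rangle$. This function is strictly convex, and its derivative tends to $\pm1$ at $\pm\infty$. The solution of (1) is $\pi_i(t)\propto\pi_i(0)e^{\theta_i(t)S}$, where

$$\dot\theta_1=\Lambda_2'(\theta_2),\qquad\dot\theta_2=\Lambda_1'(\theta_1),\qquad\theta_1(0)=\theta_2(0)=0.$$

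Differentiating shows that $\Lambda_1(\theta_1(t))=\Lambda_2(\theta_2(t))$ for all $t$. Also $\Lambda_1'(0)>0>\Lambda_2'(0)$.

Let $z_i=\min_\theta e^{\Lambda_i(\theta)}$. If $z_1<z_2$, then $\Lambda_1(\theta_1(t))\ge\log z_2>\min\Lambda_1$. So $\theta_1$ stays to the right of the minimizer of $\Lambda_1$, at a distance bounded below. Then $\dot\theta_2$ is bounded below by a positive constant. Hence $\theta_2\to+\infty$, and in turn $\theta_1\to+\infty$. The limit is "always $+1$". Symmetrically, if $z_2<z_1$, the limit is "always $-1$".

*Sequence form.* Multiplication by $e^{\theta S}$ preserves product distributions. So the sequence-form trajectory is the realization of the trajectory started at Kuhn's strategies. For these strategies,

$$z_1=(1-m_1^2)^{n/2}<(1-m_2^2)^{\eta n/2}\le z_2 .$$

*Typical profiles.* For fixed $\theta>0$, (10) and Example 3 with the signs reversed give $e^{\Lambda_2(\theta)}=1-m_2+m_2e^{-\eta\theta}+o(1)$. Since $\theta$ is arbitrary, $z_2\le1-m_2+o(1)$. It remains to prove that $z_1\ge1-m_1-o(1)$.

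For $\theta\ge0$, Jensen's inequality gives $\Lambda_1(\theta)\ge0$. For $\theta<0$, let $g(y)=\min(e^{\theta y},2)$. This function is nonincreasing, takes values in $[0,2]$, and satisfies $g(y)+g(-y)\ge2$.

By (10) and Markov's inequality, $\pi_1(0)$ and $\pi^L(\mathbf x_1)$ can be coupled so that the two values of $S$ differ by at most $n^{-3/4}$, except with probability $o(1)$. Let $X$ be the average of $n$ independent fair signs. Keeping only the first layer, we get

$$e^{\Lambda_1(\theta)}\ge(1-m_1)\,\mathbb E\,g(X+n^{-3/4})-o(1).$$

By the central limit theorem, the distribution functions of $X$ and $X+n^{-3/4}$ differ uniformly by $o(1)$. Since $g$ is monotone with values in $[0,2]$, the expectation above is $\mathbb E\,g(X)-o(1)$, uniformly in $\theta$. By the symmetry of $X$, $\mathbb E\,g(X)\ge1$. Thus $z_1\ge1-m_1-o(1)$, which exceeds $z_2$ for large $n$. □

Full support holds outside a set of volume zero, and $\eta$ may be arbitrarily small. In a typical population, then, a small group of types with a slightly stronger bias determines the convention. In the sequence-form dynamics the same group is overruled.

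## Conclusions and future works

We asked what a typical population with given sequence-form behavior looks like. When many information sets with small subtrees are parallel, it is close to the layered strategy, in which one random threshold correlates all of them. The sequence-form replicator dynamics can therefore describe an exponentially small part of the realization equivalent populations, and its predictions on stability and equilibrium selection can fail for almost all the rest. Nevertheless, an exponential reduction in size remains possible in games with many types, through the layer game.

Several problems remain open. Theorem 5 holds in every game, but it is informative only after sequences that lead to many more than $\log M$ information sets, so deep and narrow trees need a different description. Theorem 11 covers times of order $\log n$, whereas selection inside the layers becomes significant at times of order $n$. We also do not know whether the term $\log M$ in Theorem 5 can be replaced by a constant.

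## Appendix

### Proof of Lemma 4

At each sequence and information set of the subtree, restrict the two flows to the part below it. For the restricted flows put

$$\Delta=\int_0^\infty\|\mu_{\mathbf r}(\tau)-\mu_{\tilde{\mathbf r}}(\tau)\|_1\,d\tau,\qquad E=\|\pi^L(\mathbf r)-\pi^L(\tilde{\mathbf r})\|_1 .$$

We always have $E\le\Delta$. At a sequence with $H(q)=\emptyset$, we have $\Delta_q=|r(q)-\tilde r(q)|$. At the other sequences and at information sets, Lemma 2 gives

$$\Delta_q\le\sum_{h\in H(q)}\Delta_h,\qquad E_h=\sum_{a\in\rho(h)}E_{q|a}.$$

For the first inequality, when $\tau$ is below both masses we use the subadditivity of total variation over products. When $\tau$ is between the two masses, all the integrands equal one.

The lemma now follows by induction on the depth, once we show that $\Delta_h\le9KE_h$ at every information set of the subtree.

Write $\ell=\pi^L(\mathbf r)$ and $\tilde\ell=\pi^L(\tilde{\mathbf r})$ for the flows restricted to $Q_h$, and write $E=E_h$. For $y\ge0$ put

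$$T(y)=\sum_p\min(\ell(p),y),\qquad\tilde T(y)=\sum_p\min(\tilde\ell(p),y).$$

Then $|T-\tilde T|\le E$. The faces returned by Algorithm 1 are the nonempty sets $\{p:\ell(p)>y\}$. For $y<\max\ell$, the distribution $\mu_{\mathbf r}(T(y))$ is uniform on this set, and the right derivative of $T$ is its cardinality. So, for every interval $I$,

$$\int_I\mu_{\mathbf r}(\tau)(p)\,d\tau=\operatorname{Leb}\{y\in[0,\ell(p)):T(y)\in I\}.\tag{12}$$

The same holds for $\tilde{\mathbf r}$. Summing (12) over $p$ shows that $T$ maps the counting-times-Lebesgue measure on $\Omega=\{(p,y):0\le y<\ell(p)\}$ to Lebesgue measure on an interval. Define $\tilde\Omega$ in the same way from $\tilde\ell$.

The two paths have at most $2K$ breakpoints in total. These cut $[0,\infty)$ into intervals $I$ on which both paths are constant. By (12),

$$\Delta_h=\sum_I\sum_p\Big|\operatorname{Leb}\{y\in[0,\ell(p)):T(y)\in I\}-\operatorname{Leb}\{y\in[0,\tilde\ell(p)):\tilde T(y)\in I\}\Big| .$$

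The symmetric difference of $\Omega$ and $\tilde\Omega$ has measure $E$ and contributes at most $E$. A pair $(p,y)\in\Omega\cap\tilde\Omega$ contributes only if $T(y)$ and $\tilde T(y)$ lie in different intervals, and then it is counted at most twice. In that case $T(y)$ is within $E$ of a breakpoint, so these pairs have measure at most $4KE$. Hence $\Delta_h\le(1+8K)E\le9KE$. □

## References

Barvinok, A. 2010. What does a random contingency table look like? *Combinatorics, Probability and Computing* 19. arXiv:0806.3910.

Barvinok, A., and Hartigan, J. 2010. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics* 45. arXiv:0903.5223.

Bertsekas, D., and Gallager, R. 1992. *Data Networks*, second edition. Prentice Hall.

Chamberland, M., and Cressman, R. 2000. An example of dynamic (in)consistency in symmetric extensive form evolutionary games. *Games and Economic Behavior* 30.

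Cressman, R. 2003. *Evolutionary Dynamics and Extensive Form Games*. MIT Press.

Dittmer, S.; Lyu, H.; and Pak, I. 2020. Phase transition in random contingency tables with non-uniform margins. *Transactions of the AMS* 373. arXiv:1903.08743.

Farina, G.; Lee, C.-W.; Luo, H.; and Kroer, C. 2022. Kernelized multiplicative weights for 0/1-polyhedral games: Bridging the gap between learning in extensive-form and normal-form games. In *ICML*. arXiv:2202.00237.

Fradelizi, M. 1997. Sections of convex bodies through their centroid. *Archiv der Mathematik* 69.

Gatti, N.; Panozzo, F.; and Restelli, M. 2013. Efficient evolutionary dynamics with extensive-form games. In *AAAI*. arXiv:1304.1456.

Gatti, N., and Restelli, M. 2016. Sequence-form and evolutionary dynamics: Realization equivalence to agent form and logit dynamics. In *AAAI*.

Gaunersdorfer, A.; Hofbauer, J.; and Sigmund, K. 1991. On the dynamics of asymmetric games. *Theoretical Population Biology* 39.

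Kuhn, H. W. 1953. Extensive games and the problem of information. In *Contributions to the Theory of Games II*. Princeton University Press.

Lanctot, M. 2014. Further developments of extensive-form replicator dynamics using the sequence-form representation. In *AAMAS*.

Lyu, H., and Mukherjee, S. 2024. Large random matrices with given margins. arXiv:2407.14942.

von Stengel, B. 1996. Efficient computation of behavior strategies. *Games and Economic Behavior* 14.
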